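# Sample-independent switching bounds for classification with neural ODEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary classification in $\mathbb R^d$, $d\ge2$, by a neural ODE with one ReLU neuron and piecewise constant controls of unrestricted size. We bound the number of switches in terms of the rule that generates the labels, independently of the number of points and of the margin. A finite dataset labeled by a ReLU network with $n$ neurons, $\ell$ layers and $\kappa$-bit fixed-point weights can be classified with $n^2\operatorname{poly}(d,\ell,\kappa,\log n)$ switches, without enlarging the state space. Arbitrary real weights cost $(2n)^{O(\log 2\ell)}$ switches if one dimension is added. It follows that, for fixed input dimension and depth, a ReLU network can be approximated in measure on a cube by one of width $d+1$ with polylogarithmic overhead, contrary to a conjecture of Vardi, Yehudai and Shamir. We also determine the worst-case cost of two geometric descriptions of the data. Separability by $k$ hyperplanes costs $\Theta(k^{d/2})$ switches for fixed $d\ge3$. Data forming $p$ red and $q$ blue clusters with disjoint convex hulls cost $\Theta(p+q)$ switches in the plane, and $\Theta(pq)$ uniformly in $d\ge3$.

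## 1. Introduction

Learning is possible when the labels of a dataset obey a rule much simpler than the dataset itself. The size of a good model should reflect that rule, and should stop growing as more points are collected.

Neural ordinary differential equations (neural ODEs) are continuous-time versions of residual networks [1, 2]. Their simplest form has one neuron:

$$\dot{\mathbf x}(t)=\mathbf w(t)\,\big(\mathbf a(t)\cdot\mathbf x(t)+b(t)\big)_+,\qquad t\in(0,T).\tag{1.1}$$

The control $(\mathbf w,\mathbf a,b)$ is piecewise constant with values in $\mathbb S^{d-1}\times\mathbb R^d\times\mathbb R$, and its number of switches plays the role of depth. To classify a dataset is to choose the control so that the flow map $\Phi_T$ sends the two classes to opposite sides of a hyperplane.

Ruiz-Balet and Zuazua [3] classify $N$ points with $O(N)$ switches. Álvarez-López, Orive-Illera and Zuazua [4] lower this to $O(N/d)$ for points in general position. Both papers observe that structured data should be cheaper.

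There is an obstacle to a bound free of $N$. The map $\Phi_T$ is a homeomorphism, so it cannot separate a disk from a surrounding annulus. It also has no spare coordinate in which to keep intermediate results. One might therefore expect the cost to diverge as samples fill out the two classes. We show that it stays bounded, and compare it with the size of a network, a hyperplane arrangement or a family of clusters describing the labels.

### Notation

- Vectors are boldface, $x^{(i)}$ is the $i$-th component of $\mathbf x$, and $\mathbf e_1,\dots,\mathbf e_d$ is the canonical basis.
- $t_+=\max\{t,0\}$, $\mathbf 1[\cdot]$ is an indicator, and $\oplus$ is addition modulo 2.
- Logarithms are in base 2.
- $C$ and the constants in $O(\cdot)$ are absolute unless stated otherwise.

## 2. Problem formulation and main results

Let $d\ge2$. A *dataset* is a pair $(\mathcal R,\mathcal B)$ of disjoint finite subsets of $\mathbb R^d$, called red and blue. We do not assume general position. Fix the targets

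$$\tau_{\mathcal R}=\{x^{(1)}>1\},\qquad\tau_{\mathcal B}=\{x^{(1)}\le1\}.$$

Let $L(\mathcal R,\mathcal B)$ be the least number of switches of a control, on any time interval, such that $\Phi_T(\mathcal R)\subset\tau_{\mathcal R}$ and $\Phi_T(\mathcal B)\subset\tau_{\mathcal B}$.

**Question 1.** If some small neural network classifies the dataset, is $L(\mathcal R,\mathcal B)$ small?

**Question 2.** How does $L(\mathcal R,\mathcal B)$ depend on the number of separating hyperplanes, or on the number of clusters?

The second question is a quantitative form of the comparison between static and dynamic classification raised in [4].

**Definition 2.1.** A *ReLU network* with $\ell$ layers is a scalar function $f=\mathbf g_\ell$, where

$$\mathbf g_1(\mathbf x)=A_1\mathbf x+\mathbf b_1,\qquad\mathbf g_r=A_r(\mathbf g_{r-1})_++\mathbf b_r\quad(2\le r\le\ell).$$

Its *neurons* are the components $g$ of $\mathbf g_1,\dots,\mathbf g_\ell$. Its *activation pattern* is the list of all bits $\mathbf 1[g(\mathbf x)>0]$. For an integer $\kappa\ge1$, it has *$\kappa$-bit weights* if all entries of the $A_r$ and $\mathbf b_r$ lie in $2^{-\kappa}\mathbb Z\cap[-2^\kappa,2^\kappa]$.

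Our main result concerns Question 1.

**Theorem 2.2.** *Let $d\ge2$, and let $f$ be a ReLU network on $\mathbb R^d$ with $n$ neurons and $\ell$ layers. Assume one of the following, and define $L_f$ accordingly:*

- *(a) $f$ has $\kappa$-bit weights, and $L_f=C\,d^2n^2\ell^6(\kappa+\log n)^6$;*
- *(b) $f$ has arbitrary real weights, $d\ge3$, $\ker A_1\ne\{0\}$, and $L_f=(2n)^{C\log(2\ell)}$.*

*Let $X\subset\mathbb R^d$ be a finite set or, more generally, a compact set to which the activation pattern restricts continuously. Then:*

1. *Some flow of (1.1) with at most $L_f$ switches sends $X\cap\{f>0\}$ into $\tau_{\mathcal R}$ and $X\cap\{f\le0\}$ into $\tau_{\mathcal B}$.*
2. *For every $\varepsilon>0$, there are a flow with at most $L_f$ switches and a vector $\mathbf u$ such that $|\mathbf u\cdot\Phi_T-f|\le\varepsilon$ on $X$.*

The bound $L_f$ depends neither on $X$ nor on $\varepsilon$. For fixed $d,\ell,\kappa$, case (a) gives $O(n^2\log^6n)$ switches. This is nearly linear in the number of weights of a fully connected network with two or more hidden layers of equal width. Case (b) applies to every network once the inputs are padded with one zero coordinate.

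Because the margin plays no role, minimizing the number of switches generalizes under any input distribution.

**Corollary 2.3.** *Let $f$ satisfy (a) or (b). Draw $N\ge2$ independent points from a Borel probability measure $\mu$ on $\mathbb R^d$ and label them by $\mathbf 1[f>0]$. With probability at least $1-\delta$, every flow that classifies the sample with the least possible number of switches has $\mu$-error at most*

$$C\,\frac{d\,L_f^2\log N+\log(1/\delta)}{N}.$$

The theorem also applies to ordinary feedforward networks.

**Corollary 2.4.** *Let $d\ge2$, $R\ge1$ and $\varepsilon,\delta\in(0,1)$. Let $f$ be a ReLU network with $\ell$ layers of width at most $W$, and with real weights and biases in $[-R,R]$. For every Borel probability measure $\mu$ on $[-R,R]^d$, there is a ReLU network $\tilde f$ of width $d+1$ and depth at most*

$$C\,d^2W^2\ell^{14}\log^6(2dWR/\varepsilon)$$

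*such that $\mu(|\tilde f-f|>\varepsilon)<\delta$. With a leaky ReLU $\max\{t,\gamma t\}$, $0<\gamma<1$, width $d$ suffices.*

Vardi, Yehudai and Shamir [5, Section 4] obtain a depth of order $W^2\ell^2$, up to a logarithm, at width $\max\{d+2,10\}$. They conjecture that going below width $d+2$ costs a further factor polynomial in both $W$ and the Lipschitz constant of $f$. Corollary 2.4 shows that it does not: for fixed $d$ and $\ell$, the extra factor is polylogarithmic in $W$, $R$ and $1/\varepsilon$. Their dependence on $d$ and $\ell$ is better than ours.

We turn to Question 2. Let $Z(\mathcal R,\mathcal B)$ be the least number of hyperplanes that avoid the data and leave no cell containing both colors. Set

$$H_d(k)=\sup\{L(\mathcal R,\mathcal B):Z(\mathcal R,\mathcal B)\le k\}.$$

**Theorem 2.5.** *Let $d\ge2$, $k\ge1$ and $\nu=\sum_{j=0}^d\binom kj$. Then*

$$\frac14\sqrt{\frac{\nu}{2d+1}}-1\;\le\;H_d(k)\;\le\;C\big(\sqrt\nu+k\log\nu\big).$$

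*In particular, $H_d(k)=\Theta(k^{d/2})$ as $k\to\infty$ for fixed $d\ge3$, with constants depending on $d$. Conversely, every dataset satisfies $Z<2^{L+2}$, and for every $m\ge1$ there is a dataset with $Z=2^m-1$ and $L\le Cm$.*

Thus the worst-case dynamic cost is about the square root of the number of cells, while particular datasets are exponentially cheaper dynamically than statically.

Finally, say that a dataset has *$(p,q)$ convex clusters* if $\mathcal R$ splits into at most $p$ sets and $\mathcal B$ into at most $q$ sets, all with pairwise disjoint convex hulls. Let $K_d(p,q)$ be the supremum of $L$ over these datasets.

**Theorem 2.6.** *For all $p,q\ge1$,*

$$\tfrac15(p+q)-1\le K_2(p,q)\le14(p+q),$$

$$\tfrac37\,pq-1\le K_d(p,q)\le2p(q+1)\qquad\text{for every }d\ge3.$$

The factor $1/d$ gained for points in [4] therefore has no counterpart for convex clusters of unrestricted cardinality.

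**Remark 2.7.** All controls constructed below satisfy $\mathbf w\cdot\mathbf a=0$, so their flows preserve volume. We count only switches. The time horizon and the size of the controls depend on the data and are not bounded here.

### Roadmap

Section 3 shows how a flow can give each point a digital memory without losing its exact position. Section 4 proves Theorem 2.2 and Corollary 2.4. Section 5 gives a counting bound, from which Corollary 2.3 follows, and proves Theorems 2.5 and 2.6.

### Related work

The switching bounds of [3, 4] and their width-$p$ version [6] depend on the number of points. So do the memorization bounds for deep networks in [7]. In [8], entire convex cells are steered by a wide semi-autonomous neural ODE, with a width bound that depends on the gaps between cells. Topological obstructions for entire classes are studied in [9, 10].

The closest result to Theorem 2.2 is [5]. Its approximate simulation rounds the input, so the depth grows with the accuracy. Its exact simulation has width $O(d+\ell)$ and depth exponential in $\ell$. Both use spare coordinates.

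Storing stacks in the digits of coordinates is a classical way to simulate Turing machines by piecewise affine maps [11, 12]; see [13] for narrow networks. We also use reversible computation [14] and, in case (b), the three-register method of Ben-Or and Cleve [15]. The additional difficulty here is that all $d$ coordinates already hold arbitrary real inputs, which cannot be rounded. We place the stacks above these inputs at a larger scale, and we use Euclid's algorithm to free a coordinate in which to test each neuron.

## 3. Computation via shears

A *fold* is a map $\mathbf z\mapsto\mathbf z+\mathbf v(\mathbf a\cdot\mathbf z+b)_+$ with $1+\mathbf a\cdot\mathbf v>0$. It is a *shear* if $\mathbf a\cdot\mathbf v=0$. Translations are shears, and changing the sign of $\mathbf v$ inverts a shear.

Under a constant control, $u=\mathbf a\cdot\mathbf x+b$ solves $\dot u=(\mathbf a\cdot\mathbf w)u_+$. Hence

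$$\Phi_t(\mathbf x)=\mathbf x+\mathbf w\,(\mathbf a\cdot\mathbf x+b)_+\int_0^te^{s\,\mathbf a\cdot\mathbf w}\,ds.$$

A flow with $L$ switches is therefore a composition of $L+1$ folds. Conversely, a nontrivial shear is obtained with $\mathbf w=\mathbf v/|\mathbf v|$ and $t=|\mathbf v|$, so a composition of $Q\ge1$ shears needs at most $Q-1$ switches. The *cost* of a construction will mean its number of shears.

**Lemma 3.1.** *Let $\mathbf a\cdot\mathbf v=0$, and let $g:\mathbb R\to\mathbb R$ be affine on each of $r$ intervals $I_j$ that partition $\mathbb R$. Let $P\subset\mathbb R^d$ be compact, with every $(\mathbf a\cdot P)\cap I_j$ compact. Then $\mathbf z\mapsto\mathbf z+g(\mathbf a\cdot\mathbf z)\mathbf v$ agrees on $P$ with a composition of at most $2r$ shears.*

*Proof.* Take as knots the minimum and maximum of each nonempty set $(\mathbf a\cdot P)\cap I_j$, and one more point $t_0$ to their left. Let $\tilde g$ vanish up to $t_0$, equal $g$ at the other knots, be affine between consecutive knots, and keep its slope after the last one. Then $\tilde g=g$ on $\mathbf a\cdot P$, and $\tilde g(t)=\sum_ic_i(t-t_i)_+$ with at most $2r$ terms. The corresponding shears preserve $\mathbf a\cdot\mathbf z$, so their displacements add. ∎

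Fix a compact set $X$ of inputs. Each input $\mathbf x_0\in X$ carries a *configuration*, made of a vector $\mathbf x\in\mathbb R^d$ and $d$ stacks of binary letters $\omega_1,\dots,\omega_d$. The heights of the stacks are the same for all inputs. Write $[\omega]$ for the integer whose binary digits are the letters of $\omega$, the top letter being the most significant. An empty stack has value 0. For a large number $M$, we represent the configuration by the point $\mathbf z$ with

$$z^{(i)}=M[\omega_i]+x^{(i)}.\tag{3.1}$$

Initially $\mathbf x=\mathbf x_0$ and all letters are zero, so $\mathbf z=\mathbf x_0$. Adding or removing zeros on top of a stack does not change $\mathbf z$.

We allow four moves, in which $i\ne j$.

- **(M1)** Push onto stack $j$ a word of fixed length that is a prescribed function of the top $r$ letters of stack $i$.
- **(M2)** If stack $i$ is empty, push onto stack $j$ the letter $\mathbf 1[x^{(i)}\in I]$, where $I$ is a half-line. This letter must be a continuous function of $\mathbf x_0\in X$, which is automatic for finite $X$.
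- **(M3)** If stack $i$ consists of one letter $s$, add $s(cx^{(i)}+c')$ to $x^{(j)}$, for real constants $c,c'$.
- **(M4)** If every stack other than $j$ is empty, add to $x^{(j)}$ an affine function of the other components of $\mathbf x$.

In (M1) and (M2) we may instead pop the specified word, provided it is on top of stack $j$ for every input.

**Lemma 3.2.** *For any finite sequence of moves and all sufficiently large $M$, the evolution of the points (3.1) is realized exactly by shears. Move (M1) costs at most $2^{r+1}$, and each other move costs at most $4$.*

*Proof.* The moves do not involve $M$. By induction, the configuration is a continuous function of $\mathbf x_0$ at every step. We can thus choose $M$ with $|x^{(i)}|<M/2$ for all inputs, coordinates and steps. Then $[\omega_i]$ is the integer nearest to $z^{(i)}/M$, and the top $r$ letters of $\omega_i$ are determined by which of $2^r$ intervals contains $z^{(i)}$.

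Pushing a word $\xi$ onto a stack $j$ of height $h$ adds $M2^h[\xi]$ to $z^{(j)}$, and popping it subtracts that amount. So (M1) and (M2) add to $z^{(j)}$ a step function of $z^{(i)}$, with $2^r$ and two pieces respectively. Move (M3) adds

$$\mathbf 1[z^{(i)}>M/2]\,\big(c(z^{(i)}-M)+c'\big).$$

Move (M4) adds an affine function of the other components of $\mathbf z$. In each case the relevant interval depends continuously on $\mathbf x_0$, so Lemma 3.1 applies. ∎

Three operations on letters follow from (M1). They may borrow a second stack as scratch space, and they restore it.

- *Transfer.* To move the top letter of one stack to another, push a copy, then pop the original as a function of the copy. The cost is $O(1)$.
- *Gate.* A gate is a bijection $\pi$ of $\{0,1\}^r$, $r\le3$. To apply it to the top word $\xi$, push $\pi(\xi)$ onto another stack and pop $\xi=\pi^{-1}(\pi(\xi))$. Bring $\pi(\xi)$ back in the same way. The cost is $O(1)$.
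- *Access.* To raise the letter at depth $h\ge2$ to the top, set aside the first $h-2$ letters. Then alternately swap the top two letters and take one letter back. This operation and its inverse cost $O(h)$.

Consequently, a gate on any letters among the top $h$ costs $O(h)$.

We now keep a *memory* $\mathbf s\in\{0,1\}^m$ on stack 1, with the other stacks empty between instructions. Transferring it to another stack and back costs $O(m)$.

**Proposition 3.3.** *The following instructions can be executed at the stated costs.*

- **(G)** *Apply a gate to any letters of the memory. Cost $O(m)$.*
- **(A)** *Add $c_0+\sum_pc_ps_p$ modulo $2^D$ to a register of $D$ letters. The $c_p$ are fixed integers, and the sum runs over letters outside the register. Cost $O(D^2m)$.*
- **(S)** *Add $s_p(cx^{(i)}+c')$ to $x^{(j)}$, where $i\ne j$ and $c,c'\in\mathbb R$. Cost $O(m)$.*
- **(T)** *Replace $\mathbf s$ by $\mathbf s\oplus\mathbf 1[\mathbf a\cdot\mathbf x+b>0]\,\boldsymbol\rho$, for fixed $\mathbf a\ne0$, $b$ and $\boldsymbol\rho\in\{0,1\}^m$. The outcome of the test must be continuous on $X$. Cost $O(m)$.*

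*Moreover, at a final cost $O(m)$, the points can be sent strictly to prescribed sides of any hyperplane according to a chosen letter.*

*Proof.* Instruction (G) was treated above.

For (A), raise the register to the top and add $O(D)$ scratch zeros. Carry this block down through the memory, setting aside each letter as it is passed. On meeting $s_p$, add $c_ps_p$ to the register. This takes $O(D)$ gates: write the sum into scratch letters with a ripple-carry circuit, erase the old value by the corresponding subtraction, and swap the two words. The carries are erased by running their gates backward. Each gate costs $O(D)$, so each letter costs $O(D^2)$. Add $c_0$ likewise, and return all letters to their places.

For (S), put $s_p$ alone on stack $i$ and the other letters on stack $j$. Apply (M3) and restore the stacks.

For (T), choose $i$ with $a^{(i)}\ne0$ and put the memory on stack $i$. By (M4), replace $x^{(i)}$ with $(\mathbf a\cdot\mathbf x+b)/a^{(i)}$. Transfer the memory to another stack, and push the outcome of the test by (M2). Carry that letter down through the memory, adding it where $\boldsymbol\rho$ has a 1, and carry it back up. Each position costs $O(1)$. Pop the letter by (M2), and undo the transfers and (M4).

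For the last assertion, choose $\mathbf e_j$ transversal to the hyperplane. Put the chosen letter on top of a stack $i\ne j$. By Lemma 3.1, four shears add a large positive or negative constant to $z^{(j)}$ according to that letter. ∎

A Boolean circuit with $t$ binary gates can be evaluated with $t$ instructions (G) and $t$ new zero letters. Indeed, $(s,s',s'')\mapsto(s,s',s''\oplus\phi(s,s'))$ is a bijection for every $\phi$.

## 4. Classification via simulation of networks

Once the activation bits of the earlier layers are known, a neuron is an affine function of the input. Its coefficients vary from point to point, whereas instruction (T) tests one fixed hyperplane. We will change coordinates, separately for each activation pattern, so that a single test serves all points.

*Proof of Theorem 2.2.* **Case (a).** For a neuron $g$ in layer $r$, set $\hat g=2^{\kappa r}g$ and $\chi_g=\mathbf 1[g(\mathbf x_0)>0]$. In the first layer, $\hat g$ is affine with integer coefficients. In later layers, the relation $g=c_0+\sum_hc_h\,h_+$ gives

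$$\hat g(\mathbf x_0)=2^{\kappa r}c_0+\sum_h(2^\kappa c_h)\,\chi_h\,\hat h(\mathbf x_0),\tag{4.1}$$

where $h$ runs over the previous layer. By induction,

$$\hat g(\mathbf x_0)=\alpha_g^{(0)}+\sum_{i=1}^d\alpha_g^{(i)}x_0^{(i)}.$$

The $\alpha_g^{(i)}$ are integers determined by the earlier activation bits, and $|\alpha_g^{(i)}|\le(4^\kappa(n+1))^r$. Choose $D=O(\ell(\kappa+\log n))$ so that they are all smaller than $2^{D-2}$ in absolute value. We store integers in two's complement with $D$ letters. A stored integer is then a fixed linear combination of its letters.

We process the neurons layer by layer. Between two neurons, we maintain that $\mathbf x=\mathbf x_0$ and that the memory contains $\chi_h$ and all $\chi_h\alpha_h^{(i)}$ for each processed neuron $h$. Let $g$ be the next neuron.

*Step 1: compute the coefficients.* By (4.1), each $\alpha_g^{(i)}$ is a fixed integer affine combination of letters of the memory. So $d+1$ instructions (A) write these coefficients into new registers. Let $\alpha^{(i)}$ denote working copies of them.

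*Step 2: free a coordinate.* For an integer $q$, the simultaneous replacement

$$x^{(1)}\leftarrow x^{(1)}+q\,x^{(2)},\qquad\alpha^{(2)}\leftarrow\alpha^{(2)}-q\,\alpha^{(1)}\tag{4.2}$$

preserves the value of $\alpha^{(0)}+\sum_i\alpha^{(i)}x^{(i)}$. So does the replacement with the indices 1 and 2 exchanged.

Alternate the two replacements $D$ times. Each time, take for $q$ an integer nearest to the relevant quotient, or $q=0$ if the divisor vanishes. Each remainder is at most half the divisor in absolute value, so one of $\alpha^{(1)},\alpha^{(2)}$ ends at zero. Append two more replacements. If $\alpha^{(1)}=0$, they add $\alpha^{(2)}$ to $\alpha^{(1)}$ and then subtract $\alpha^{(1)}$ from $\alpha^{(2)}$. Otherwise they have $q=0$. Now $\alpha^{(2)}=0$ for every input.

The number and order of the replacements are the same for all inputs, and only the quotients differ. A Boolean circuit of size $O(D^3)$ computes all quotients and the final $\alpha^{(1)}$ by long division. Each quotient is linear in its $D$ letters, so each replacement of $\mathbf x$ takes $D$ instructions (S).

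*Step 3: test the neuron.* At this stage,

$$\hat g(\mathbf x_0)=\alpha^{(0)}+\sum_{i\ne2}\alpha^{(i)}x^{(i)}.$$

Choose $c$ with $|x^{(2)}|<c$ for all inputs. The set $X\cap\{g>0\}$ is compact by hypothesis, so there is $\Lambda>0$ with $\Lambda\hat g>2c$ on it. Using $dD$ instructions (S), add $\Lambda\hat g(\mathbf x_0)$ to $x^{(2)}$. Then

$$x^{(2)}>c\iff g(\mathbf x_0)>0,$$

and one instruction (T) records $\chi_g$. The margin affects $\Lambda$ but not the number of instructions.

*Step 4: restore the input.* Undo the instructions (S) of Steps 2 and 3 in reverse order. Store the products $\chi_g\alpha_g^{(i)}$ using $(d+1)D$ gates.

Each neuron uses $O(dD+D^3)$ letters, so $m=O(ndD^3)$. Each neuron costs $O((dD^2+D^3)m)$. The total is $O(d^2n^2D^6)$.

The last activation bit is the label, so assertion 1 follows from Proposition 3.3. For assertion 2, stop just before the test of the last neuron. Stack 2 is then empty, and

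$$\big|z^{(2)}-\Lambda2^{\kappa\ell}f(\mathbf x_0)\big|<c.$$

Take $\Lambda$ large and $\mathbf u=\mathbf e_2/(\Lambda2^{\kappa\ell})$.

**Case (b).** An orthogonal change of coordinates preserves the class of shears, and Proposition 3.3 allows any target hyperplane. We may therefore assume that all neurons depend only on the first $d'\le\min\{n,d-1\}$ coordinates. Step 2 is now unnecessary, because $x^{(d)}$ can play the role of $x^{(2)}$. The memory holds only the activation bits and one letter equal to 1. It remains to perform the additions of Step 3, with $g$ in place of $\hat g$.

The coefficients of $g$ form a row of a product of at most $\ell$ matrices, each with at most $n+1$ rows and columns. The entries of these matrices are constants, or constants times known activation bits. Multiplying in balanced order expresses each coefficient, multiplied by $\Lambda$, as a formula in binary sums and products of depth $O(\log(2n)\log(2\ell))$.

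For $i\ne j$, let $E_{ji}(F)$ be the operation that adds $Fx^{(i)}$ to $x^{(j)}$. Following [15], we claim that $E_{ji}(\pm F)$ takes at most $4^h$ instructions (S) if $F$ has depth $h$. A leaf takes one instruction, and sums are handled by concatenation. For a product, choose a third index $k$ and apply successively

$$E_{jk}(-F),\quad E_{ki}(G),\quad E_{jk}(F),\quad E_{ki}(-G).$$

The result is $E_{ji}(FG)$, which proves the claim. To add a constant term $F$ to $x^{(d)}$, apply $E_{d1}(-F)$, add 1 to $x^{(1)}$, apply $E_{d1}(F)$, and subtract 1 from $x^{(1)}$.

There are $n$ neurons, at most $n+1$ coefficients for each, and $n+1$ letters. The total cost is at most $(2n)^{C\log(2\ell)}$. Both assertions follow as in case (a). ∎

*Proof of Corollary 2.4.* Round the weights and biases toward zero to multiples of $2^{-\kappa}$, and put $V=\max\{W,d\}+1$. By induction on the layers, this changes $f$ on the cube by at most $2^{-\kappa}\ell R(RV)^\ell$. Hence some $\kappa=O(\ell\log(2dWR/\varepsilon))$ gives a network with $\kappa$-bit weights within $\varepsilon/2$ of $f$.

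By Lusin's theorem, its activation pattern is continuous on a compact set $X$ with $\mu(X)>1-\delta$. Apply assertion 2 of Theorem 2.2(a), with accuracy $\varepsilon/2$ and $n\le W\ell$.

On a bounded set, a shear is realized by one ReLU layer of width $d+1$. One neuron computes $(\mathbf a\cdot\mathbf z+b)_+$, and the others carry the coordinates as $(z^{(i)}+c)_+-c$ with $c$ large. This proves the first claim.

For the leaky ReLU, consider a shear with $\mathbf a\ne0$. Choose $\mathbf v_1$ with $\mathbf a\cdot\mathbf v_1=\gamma-1$, and put $\mathbf v_2=(\mathbf v-\mathbf v_1)/\gamma$. The shear equals the fold $(\mathbf v_1,\mathbf a,b)$ followed by the fold $(\mathbf v_2,\mathbf a,b)$. For each fold, use $t=\mathbf a\cdot\mathbf z+b$ and $d-1$ coordinates constant along $\mathbf v_i$. The fold then changes only $t$, multiplying its positive values by $\gamma^{\pm1}$. Up to affine maps, this is one leaky ReLU layer of width $d$ on a bounded set. ∎

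## 5. Classification by hyperplanes and by clusters

Our lower bounds rest on the following instance of the counting method of Goldberg and Jerrum [16].

**Lemma 5.1.** *Let $P=(2d+1)Q$. Compositions of $Q$ folds, followed by the test $x^{(1)}>1$, produce at most $(2^{8Q}N/P)^P$ labelings of any $N\ge P$ points. Their VC dimension is at most $16(2d+1)Q^2$.*

*Proof.* Fix an input, and fix which of the first $j$ folds are active on it. Its position after these folds is a polynomial of degree at most $2j$ in the $P$ parameters. Its label is thus determined by the signs of fewer than $2^{Q+1}$ polynomials of degree at most $2Q$.

By Warren's theorem, in the form used in [16], any $r\ge P$ real polynomials of degree at most $\Delta$ in $P$ variables have at most $(8e\Delta r/P)^P$ sign vectors. Since $32eQ2^Q\le2^{8Q}$, the first claim follows.

If $N\ge P$ points are shattered, then $t=N/P$ satisfies $t\le8Q+\log t$. Hence $t\le16Q$. ∎

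*Proof of Corollary 2.3.* By Theorem 2.2, every minimizer has at most $L_f$ switches. By Lemma 5.1, such classifiers form a class of VC dimension $V=O(dL_f^2)$. With probability at least $1-\delta$, every member of this class that fits the sample has error $O((V\log N+\log(1/\delta))/N)$ [17]. ∎

For Theorem 2.5 we need one more instruction. Splitting a table into rows is the idea behind bit extraction [18, 7], and the selection within a row adapts unary iteration [19].

**Lemma 5.2.** *Let $F:\{0,1\}^t\to\{0,1\}$ be arbitrary. The value of $F$ on $t$ letters of the memory can be added modulo 2 to another letter $y$. The cost is $O(2^{t/2}+tm)$ if $d\ge3$, and $O(t2^{t/2}+tm)$ if $d=2$.*

*Proof.* Split the argument as $(\xi,\eta)$, where $\eta$ has $r=\lfloor t/2\rfloor$ letters and is identified with $\sum_j2^{j-1}\eta_j$. Raise $\xi$ to the top. With one move (M1), of cost $O(2^{t/2})$, push the row

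$$F(\xi,0),\dots,F(\xi,2^r-1)$$

onto stack 2, first entry on top. Introduce flags $\phi_r=1$ and $\phi_0=\dots=\phi_{r-1}=0$. Arrange stack 1 so that, from the top, it begins with

$$y,\ \phi_0,\ \eta_1,\ \phi_1,\ \dots,\ \eta_r,\ \phi_r.$$

Suppose $d\ge3$, and define procedures recursively.

- $P_0$ adds to $y$ the product of $\phi_0$ and the top letter of stack 2. It then transfers that letter to stack 3.
- $P_j$ does the following for $e=0$ and then for $e=1$: add $\phi_j\mathbf 1[\eta_j=e]$ to $\phi_{j-1}$, run $P_{j-1}$, and repeat the addition to reset $\phi_{j-1}$.

Run $P_r$, and number its calls to $P_0$ from zero. During call $i$, we have $\phi_0=\mathbf 1[\eta=i]$, and the letter read is $F(\xi,i)$. So $y$ receives $F(\xi,\eta)$. The gates of $P_j$ act at depth $O(j)$. Its cost therefore satisfies $c_j\le2c_{j-1}+O(j)$ with $c_0=O(1)$, which gives $c_r=O(2^r)$.

Return the row to stack 2, raise $\xi$, pop the row by (M1), and remove the flags. All rearrangements of the memory cost $O(tm)$.

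If $d=2$, keep the used letters on stack 1 just below the $2r+2$ working letters. Storing and retrieving each one costs $O(t)$. ∎

*Proof of Theorem 2.5.* **Upper bound.** An arrangement of $k$ hyperplanes has at most $\nu$ cells. So the data have at most $\nu$ sign patterns in $\mathbb F_2^k$, and the pattern determines the label. We will use $m=O(\log\nu)$ letters.

Put $m_0=\lceil2\log\nu\rceil$. Since $\binom\nu22^{-m_0}<1$, a random linear map $\mathbb F_2^k\to\mathbb F_2^{m_0}$ is injective on these patterns with positive probability. Fix such a map, and call the image of a pattern its *key*. With the columns of the map as vectors $\boldsymbol\rho$, the key is computed by $k$ instructions (T), at cost $O(k\log\nu)$.

We next write the label $y(\zeta)$ of a key $\zeta$ as a sum of table entries, in the spirit of [20]. Let $Y_0$ be the set of keys. Given $Y_j\ne\emptyset$, put $t_j=\lceil\log|Y_j|\rceil+1$. Under a random linear map $h_j:\mathbb F_2^{m_0}\to\mathbb F_2^{t_j}$, a given key of $Y_j$ collides with another key of $Y_j$ with probability less than $1/2$. Choose $h_j$ so that the set $Y_{j+1}$ of colliding keys satisfies $|Y_{j+1}|<|Y_j|/2$. The process ends after $O(\log\nu)$ rounds, and $2^{t_j}\le4\nu2^{-j}$.

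Define tables $F_j$ in decreasing order of $j$. For $\zeta\in Y_j\setminus Y_{j+1}$, set

$$F_j(h_j\zeta)=y(\zeta)\oplus\bigoplus_{i>j}F_i(h_i\zeta),$$

and set all other entries of $F_j$ to zero. Such a key collides in every round $i<j$, so $F_i(h_i\zeta)=0$ in those rounds. Consequently,

$$y(\zeta)=\bigoplus_jF_j(h_j\zeta)\qquad\text{for all }\zeta\in Y_0.$$

For each $j$, compute $h_j\zeta$ with $O(m^2)$ instructions (G), apply Lemma 5.2, and erase $h_j\zeta$. For $d\ge3$, this costs

$$O\Big(\sum_j2^{t_j/2}+\log^4\nu\Big)=O(\sqrt\nu).$$

For $d=2$, it costs $O(\sqrt\nu\log\nu)=O(k\log\nu)$, because $\nu\le4k^2$. Proposition 3.3 then sends the points to their targets.

**Lower bound.** Take $k$ hyperplanes in general position and one point in each of their $\nu$ cells. Every labeling of these points has $Z\le k$. So flows with at most $H_d(k)$ switches shatter them, and Lemma 5.1 gives $\nu\le16(2d+1)(H_d(k)+1)^2$.

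**Converse.** The classifier given by $L+1$ folds is a decision tree with fewer than $2^{L+2}$ tests. Each asks whether an affine function of the input is positive. Discard the constant tests, and shift the others slightly so that their hyperplanes avoid the data without changing any outcome. Data points in the same cell follow the same path, so $Z<2^{L+2}$.

Finally, color the points $j\mathbf e_1$, $0\le j<2^m$, by the parity of $j$. Each gap needs its own hyperplane, so $Z=2^m-1$. These points already have the form (3.1), with $M=1$, $\mathbf x=0$ and the digits of $j$ on stack 1. The label is the bottom letter, and Proposition 3.3 reads it out at cost $O(m)$. ∎

**Remark 5.3.** Collinear alternating datasets are the hardest ones for static separation [4]. The last example shows that equally spaced ones need only logarithmically many switches.

For clusters, no memory is needed. The next lemma extends the move-and-restore argument of [4] from slabs to polyhedra.

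**Lemma 5.4.** *Let $X$ be finite and $U=\{\lambda_1\le0,\dots,\lambda_r\le0\}$, where the $\lambda_j$ are affine and no $\nabla\lambda_j$ is a multiple of $\mathbf e_1$. Some composition of $2r+2$ shears fixes $X\setminus U$ pointwise and sends $X\cap U$ into $\tau_{\mathcal R}$.*

*Proof.* Choose $\mathbf v_j\perp\nabla\lambda_j$ with $v_j^{(1)}=-1$. Let $\Psi$ be the composition of the shears $\mathbf z\mapsto\mathbf z+\Lambda\mathbf v_j\lambda_j(\mathbf z)_+$, for $j=1,\dots,r$. It fixes $U$ and never increases the first coordinate.

Fix $c<\min_Xx^{(1)}$. A point of $X\setminus U$ stays in place until the first constraint that it violates, and is then displaced by an amount proportional to $\Lambda$. For large $\Lambda$, we thus have $\Psi(X\setminus U)\subset\{z^{(1)}<c\}$.

Let $c'$ exceed $z^{(2)}$ on $\Psi(X\setminus U)$. Apply successively

$$\mathbf z\mapsto\mathbf z+\Lambda'\mathbf e_2(z^{(1)}-c)_+,\qquad\mathbf z\mapsto\mathbf z+\Lambda''\mathbf e_1(z^{(2)}-c')_+.$$

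Both shears fix $\Psi(X\setminus U)$. For $\Lambda'$ and then $\Lambda''$ large, they send $X\cap U$ into $\tau_{\mathcal R}$. Finally apply $\Psi^{-1}$, which restores $X\setminus U$ and never decreases the first coordinate. ∎

*Proof of Theorem 2.6.* **Upper bounds.** Translate all points into $\tau_{\mathcal B}$ with one shear. Each red cluster is strictly separated from each blue cluster by a hyperplane. After a small perturbation, no normal is parallel to $\mathbf e_1$. So each red cluster lies in a polyhedron with at most $q$ constraints that contains no blue point.

Apply Lemma 5.4 to these polyhedra in turn, each time with the current positions as $X$. Blue points are always restored. A red point that has moved lies in $\tau_{\mathcal R}$ after every later application. The total cost is at most $1+p(2q+2)$, so $L\le2p(q+1)$.

In the plane, any $s\ge3$ pairwise disjoint compact convex sets can be enclosed individually in convex polygons with disjoint interiors and at most $6s-9$ sides in total [21]. Apply this to slightly enlarged convex hulls of the clusters, and use the red polygons, slightly perturbed, as above. We obtain $L\le12(p+q)+2p$. With fewer than three clusters, the first bound suffices.

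**Lower bounds.** As in [22, 23], we force the decision boundary through many narrow gaps. Let $d\ge3$. For $1\le i\le p$ and $1\le j\le q$, define a *site* and an affine function by

$$\mathbf c_{ij}=(i,\,j,\,j^2-i^2,\,0,\dots,0),\qquad\lambda_{ij}(\mathbf z)=z^{(3)}+2iz^{(1)}-2jz^{(2)}+j^2-i^2.$$

Then

$$\lambda_{ij}(\mathbf c_{i'j'})=(j'-j)^2-(i'-i)^2.\tag{5.1}$$

Choose $d$ affinely independent points of $\{\lambda_{ij}=0\}$ within distance $\varepsilon<1/2$ of $\mathbf c_{ij}$. Center at each of them a segment of length $\varepsilon'$ parallel to $\mathbf e_3$. A selection of one point from each of these $d$ segments determines an affine function $\tilde\lambda_{ij}$ that vanishes at the selected points and has $z^{(3)}$-coefficient 1. It tends to $\lambda_{ij}$ as $\varepsilon'\to0$, uniformly over selections.

By (5.1), we can fix $\varepsilon$ and then $\varepsilon'$ so that, for every selection:

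- $\tilde\lambda_{ij}>0$ on the segments of the sites $(i,j')$ with $j'\ne j$;
- $\tilde\lambda_{ij}<0$ on the segments of the sites $(i',j)$ with $i'\ne i$.

Place $J+1$ points on each of the $dpq$ segments. On every segment, select the midpoint of one of the $J$ gaps. Color the points above it red and those below it blue. Let $\mathcal R_i$ consist of the red points at the sites $(i,\cdot)$, and $\mathcal B_j$ of the blue points at the sites $(\cdot,j)$.

The function $\tilde\lambda_{ij}$ strictly separates $\mathcal R_i$ from $\mathcal B_j$. Distinct red clusters are separated by the first coordinate, and distinct blue clusters by the second. We have therefore found $J^{dpq}$ labelings of the same $dpq(J+1)$ points, each with $(p,q)$ convex clusters. Letting $J\to\infty$ in Lemma 5.1 yields

$$dpq\le(2d+1)\big(K_d(p,q)+1\big).$$

This proves the claim, because $d/(2d+1)\ge3/7$.

For $d=2$, use the sites $(j,j^2)$, the functions $z^{(2)}-2jz^{(1)}+j^2$, and segments parallel to $\mathbf e_2$. The same argument gives $J^{2q}$ labelings with one red and $q$ blue clusters. Exchanging the colors gives $J^{2p}$ labelings with $p$ red clusters and one blue. Hence

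$$5\big(K_2(p,q)+1\big)\ge2\max\{p,q\}\ge p+q.\qquad∎$$

## Conclusions

On finite datasets in dimension at least two, a single-neuron neural ODE reproduces any fixed-point ReLU classifier with polynomially many switches. The bound is uniform in the sample and in the margin, and requires no additional dimension. We note three connections.

- **Topology.** The obstructions for entire classes remain valid. Our flows avoid them by concentrating their distortion in thin regions that miss the data. Making these regions thinner increases the size of the controls but not the number of switches.
- **Static and dynamic classification.** For fixed $d\ge3$, the number of switches lies between the orders $\log Z$ and $Z^{d/2}$, and both orders occur.
- **Generalization.** Exact fitting with minimal complexity was identified in [4] as a possible source of overfitting. Corollary 2.3 excludes this for large samples when the labels come, without noise, from a network covered by Theorem 2.2.

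## Future work

1. **Real weights without augmentation.** Step 2 of the proof of Theorem 2.2 relies on the termination of Euclid's algorithm. We do not know whether a polynomial or quasi-polynomial bound, independent of the margin, holds for real weights when $A_1$ has rank $d$.
2. **Lines in the plane.** Theorem 2.5 leaves $H_2(k)$ between the orders $k$ and $k\log k$.
3. **Bounded controls.** It remains to determine the trade-off between the number of switches, the size of the controls and the margin.

## References

[1] W. E, A proposal on machine learning via dynamical systems, *Commun. Math. Stat.* 5 (2017).

[2] R. T. Q. Chen, Y. Rubanova, J. Bettencourt, D. Duvenaud, Neural ordinary differential equations, *NeurIPS*, 2018.

[3] D. Ruiz-Balet, E. Zuazua, Neural ODE control for classification, approximation, and transport, *SIAM Rev.* 65 (2023).

[4] A. Álvarez-López, R. Orive-Illera, E. Zuazua, Cluster-based classification with neural ODEs via control, arXiv:2312.13807.

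[5] G. Vardi, G. Yehudai, O. Shamir, Width is less important than depth in ReLU neural networks, *COLT*, 2022; arXiv:2202.03841.

[6] A. Álvarez-López, A. Hadj Slimane, E. Zuazua, Interplay between depth and width for interpolation in neural ODEs, *Neural Networks* (2024), 106640.

[7] G. Vardi, G. Yehudai, O. Shamir, On the optimal memorization power of ReLU neural networks, *ICLR*, 2022.

[8] A. Álvarez-López, L. Liverani, E. Zuazua, Constructive interpolation and generalization rates for neural ODEs: a control perspective, arXiv:2606.00469.

[9] E. Dupont, A. Doucet, Y. W. Teh, Augmented neural ODEs, *NeurIPS*, 2019.

[10] J. Ren, L.-H. Lim, Low-dimensional topology of deep neural networks, arXiv:2606.31856.

[11] C. Moore, Unpredictability and undecidability in dynamical systems, *Phys. Rev. Lett.* 64 (1990).

[12] P. Koiran, M. Cosnard, M. Garzon, Computability with low-dimensional dynamical systems, *Theoret. Comput. Sci.* 132 (1994).

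[13] O. Bournez, J. Cohen, A. Wurm, Iterated narrow networks: Turing completeness at width 4 on convex input spaces and the complexity of verification, arXiv:2611.02840.

[14] C. H. Bennett, Logical reversibility of computation, *IBM J. Res. Develop.* 17 (1973).

[15] M. Ben-Or, R. Cleve, Computing algebraic formulas using a constant number of registers, *SIAM J. Comput.* 21 (1992).

[16] P. W. Goldberg, M. R. Jerrum, Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers, *Machine Learning* 18 (1995).

[17] A. Blumer, A. Ehrenfeucht, D. Haussler, M. K. Warmuth, Learnability and the Vapnik–Chervonenkis dimension, *J. ACM* 36 (1989).

[18] P. L. Bartlett, N. Harvey, C. Liaw, A. Mehrabian, Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks, *J. Mach. Learn. Res.* 20 (2019).

[19] R. Babbush et al., Encoding electronic spectra in quantum circuits with linear T complexity, *Phys. Rev. X* 8 (2018).

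[20] B. Chazelle, J. Kilian, R. Rubinfeld, A. Tal, The Bloomier filter: an efficient data structure for static support lookup tables, *SODA*, 2004.

[21] H. Edelsbrunner, A. D. Robison, X.-J. Shen, Covering convex sets with non-overlapping polygons, *Discrete Math.* 81 (1990).

[22] E. D. Sontag, Shattering all sets of $k$ points in "general position" requires $(k-1)/2$ parameters, *Neural Computation* 9 (1997).

[23] J. W. Siegel, Sharp lower bounds on interpolation by deep ReLU neural networks at irregularly spaced data, arXiv:2302.00834.
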